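# A Finite-Sample Test for Paired-Multinomial Data and Its Minimax Power in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbiome studies often record taxon counts twice on each subject and ask whether the mean composition has changed. The $F$-test of Shi and Li (2017) answers this question asymptotically, for a fixed number of taxa and bounded sequencing depths. This paper constructs a test of the same hypothesis whose level is guaranteed for every sample size $n\ge4$, every number of taxa $d$, all depths and all paired-multinomial distributions. The smallest detectable difference is also determined. If the depths have harmonic mean $N$ and bounded within-subject contrasts have average variance at most $v$, the test detects an $\ell_1$ difference of order
$$\min\left[1,\ Nv,\ \frac1n+\sqrt{\frac vn}\left\{d^{1/4}+\frac{d^{1/2}}{(1+nv)^{1/4}}\right\}\right]$$
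without knowledge of $v$. This rate is minimax optimal up to constants when $nv\ge d^{2/3}$ or $nv\le 1/d$, and up to a power of $\log d$ otherwise. The lower bound shows that overdispersion cannot be summarized by an effective number of reads, and that it can make testing nearly as hard as estimation.

## 1 Introduction

Sequencing a microbiome sample produces a vector of read counts over many taxa. When each subject is sampled before and after a treatment, or at two body sites, the two vectors are dependent. They are also overdispersed, their totals vary, and their length often exceeds the number of subjects.

Shi and Li (2017) introduced the paired-multinomial (PairMN) model for such data, in which only two moments of the latent compositions are specified. Their Theorem 1 gives a test of equal mean compositions with asymptotic level $\alpha$. The statistic requires $n>d$. The proof takes $d$ fixed, the depths bounded and the covariance of rank $d-1$, and it gives no power guarantee.

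Later work addresses parts of this problem. Approximations to Hotelling's statistic have been refined under independent entries (Li, Pan and Zhou, 2026) or standardized moment bounds (Liu et al., 2026). Wang and Xu (2022) allow arbitrary covariances under a kurtosis condition. The PairMN model implies none of these conditions. The paired tests of Cao, Lin and Li (2018) and Bhattacharjee et al. (2026) are asymptotic and concern mean log-ratios.

For ordinary multinomial samples, Chan et al. (2014) found the optimal $\ell_1$ separation. Cai, Ke and Turner (2023) and Garg et al. (2023) let the compositions vary between samples, but they test the averages of fixed compositions. Under the PairMN null hypothesis these realized averages generally differ. The closest finite-sample result is that of Blanchard and Fermanian (2021) for bounded vectors with unknown covariance. Their separation is Euclidean, and their lower bounds concern Gaussian data.

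This paper removes the restrictions in the theorem of Shi and Li and replaces the asymptotic level by a finite-sample one. It then bounds the power of the new test and shows that no valid test is substantially better. To the best of our knowledge, the resulting rate is new. The main step is a lower bound that matches moments simultaneously over many scales of abundance change.

Several ingredients are borrowed. Learning a contrast on one part of the sample and testing it on another follows Kübler et al. (2021), Gerber, Han and Polyanskiy (2023) and Kim and Ramdas (2024). The weights play the role of the flattening step of Diakonikolas and Kane (2016), and the critical value adapts the argument of Maurer and Pontil (2009). Moment matching by duality is used in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). Masking a signal by heavy categories appears in Valiant (2011).

Section 2 reviews the model and defines the variance parameter. Section 3 presents the test, and Section 4 gives the lower bound. Section 5 treats counts on a taxonomic tree, and Section 6 discusses limitations. Proofs are in the Appendix.

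## 2 Paired Multinomial Model and the Testing Problem

### 2.1 The model and the associated $F$-test

Consider $n$ independent subjects and $d\ge2$ taxa. Subject $i$ has latent probability vectors $P_{i1},P_{i2}\in\mathbb R^d$ with
$$\mathbb E P_{it}=\pi_t,\qquad \operatorname{Var}P_{it}=\Sigma_t,\qquad \operatorname{Cov}(P_{i1},P_{i2})=\Sigma_{12}.$$
Given these vectors, the counts $X_{it}\sim\text{Multinomial}(N_{it},P_{it})$, $t=1,2$, are independent. The depths $N_{it}\ge1$ are fixed. With $\Delta=\pi_1-\pi_2$, the null hypothesis is $H_0:\Delta=0$.

Let $\hat\pi_t=\sum_iX_{it}/\sum_iN_{it}$. Shi and Li reject when
$$F=\frac{n-d+1}{(n-1)(d-1)}(\hat\pi_1-\hat\pi_2)^\top\widehat\Sigma^\dagger(\hat\pi_1-\hat\pi_2)$$
exceeds the $1-\alpha$ quantile of $F_{d-1,n-d+1}$. Here $\widehat\Sigma$ is the moment estimator of $\operatorname{Var}(\hat\pi_1-\hat\pi_2)$ in their Lemma 1.

### 2.2 Variance of the within-subject contrasts

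Put $D_i=X_{i1}/N_{i1}-X_{i2}/N_{i2}$, so that $\mathbb ED_i=\Delta$ and $\|D_i\|_1\le2$. Let $\bar N_t=n/\sum_iN_{it}^{-1}$ be the harmonic mean depths, and let $N_-$ and $N_+$ be the smaller and larger of the two. The average covariance $\Gamma=n^{-1}\sum_i\operatorname{Var}D_i$ equals
$$\Gamma=\Sigma_1+\Sigma_2-\Sigma_{12}-\Sigma_{12}^\top+\sum_{t=1}^2\frac{\operatorname{diag}(\pi_t)-\pi_t\pi_t^\top-\Sigma_t}{\bar N_t}.\tag{1}$$
For $0<v\le4$, let $\mathcal P(v)$ be the set of PairMN distributions, with the given depths, such that
$$f^\top\Gamma f\le v\quad\text{whenever }\|f\|_\infty\le1.$$

Equivalently, the observed change in total proportion of any set of taxa has average variance at most $v/4$. The class $\mathcal P(4)$ is the whole model. Independent Dirichlet multinomial samples with $\Sigma_t=\vartheta\{\operatorname{diag}(\pi_t)-\pi_t\pi_t^\top\}$ satisfy the condition with $v=2\vartheta+2/N_-$. Effective pairing reduces $v$ further.

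Define
$$s=\sqrt{\frac vn}\left\{d^{1/4}+\frac{d^{1/2}}{(1+nv)^{1/4}}\right\},\qquad r(N)=\min\left\{1,\ Nv,\ \frac1n+s\right\}.$$

## 3 Finite-Sample Test Based on Paired Multinomial Samples

Let $n\ge4$ and $m=\lfloor n/4\rfloor$. Relabel the subjects using only their depths, so that the first $m$ have the smallest values of $N_{i1}$ and the next $m$ have the smallest values of $N_{i2}$ among the rest. Define
$$V_j=\frac14\sum_{i=1}^m(D_{ij}-D_{m+i,j})^2,\qquad W=\operatorname{diag}\{(1+V_j)^{-1/2}\},\qquad S=\sum_{i=2m+1}^{3m}D_i.$$
The weights $W$ use marginal variances only. The third part of the following lemma shows that they still control arbitrary correlations among taxa.

**Lemma 1.** *For every distribution in $\mathcal P(v)$:*

1. $\operatorname{tr}\Gamma\le v$;
2. $\sum_{j:|\Delta_j|\le1/2}|\Delta_j|\le2N_+v$;
3. $\mathbb E\operatorname{tr}\{(n\Gamma W)^2\}\le12\pi nv$.

Let $x=\log(4/\alpha)$. The proposed test rejects $H_0$ if
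$$\sum_{i=3m+1}^{4m}f^\top D_i>\Big\{2x\sum_{i=3m+1}^{4m}(f^\top D_i)^2\Big\}^{1/2}+5x\|f\|_\infty\tag{2}$$
holds for at least one of the two contrasts $f=\operatorname{sign}(S)$ and $f=WS$. After sorting, it takes $O(nd)$ operations. Its $p$-value is the infimum of the levels at which it rejects, or 1 if there are none.

**Theorem 1.** *For all $\alpha\in(0,1)$, $n\ge4$, $d\ge2$, all depths and every PairMN distribution with $\pi_1=\pi_2$, the test rejects with probability at most $\alpha$.*

**Theorem 2.** *For $\alpha,\beta\in(0,1)$ there are constants $C$ and $n_0$, depending only on $\alpha$ and $\beta$, with the following property. For all $n\ge n_0$, all $d$, all depths and all $v$, the test has power at least $1-\beta$ at every distribution in $\mathcal P(v)$ with*
$$\|\pi_1-\pi_2\|_1\ge C\,r(N_+).$$

**Remark 1.** The Euclidean separation of Blanchard and Fermanian (2021) has leading order $(\|\Gamma\|_F/n)^{1/2}$. Over $\mathcal P(v)$, conversion to the $\ell_1$ norm gives $(dv/n)^{1/2}$. The rate $s$ is smaller by a factor of order $\min(d,1+nv)^{1/4}$.

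The critical value in (2) is conservative. The next result, in the spirit of Romano and Wolf (2000), shows that the guarantees above are compatible with essentially all of the asymptotic power of the $F$-test. Write $\ell(A)$ for the smallest eigenvalue of $A$ on the hyperplane $\mathbf 1^\perp$.

**Proposition 1.** *For any $0<\alpha'<\alpha<1$ there is a test that satisfies Theorems 1 and 2, with constants also depending on $\alpha'$, and has the following further property. Suppose that $d$ is fixed, the depths are bounded and at least 2, and $\ell\{n\operatorname{Var}(\hat\pi_1-\hat\pi_2)\}$ is bounded away from zero. Then the probability that the level $\alpha'$ $F$-test rejects while this test does not tends to zero. This holds along any sequence of such distributions, null or alternative.*

## 4 Minimax Lower Bound for the Detectable Difference

Fix $\alpha,\beta\in(0,1/4]$. Consider all tests with level $\alpha$ over the PairMN null hypothesis. Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which one of these tests has power at least $1-\beta$ at every distribution in $\mathcal P(v)$ with $\|\Delta\|_1\ge\varepsilon$. Theorems 1 and 2 give $\varepsilon^*\le Cr(N_+)$ for $n\ge n_0$.

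**Theorem 3.** *There is a numerical constant $c>0$ such that, for all $n$, $d$, $v$ and all depths,*
$$\varepsilon^*\ge\begin{cases}c\,r(N_-),& nv\le1/d\ \text{ or }\ nv\ge d^{2/3},\\[2pt] c\,r(N_-)\,(1+\log d)^{-24},&\text{otherwise.}\end{cases}$$
*The bound holds even if the latent pairs $(P_{i1},P_{i2})$ are assumed identically distributed.*

The rates $r(N_-)$ and $r(N_+)$ have the same order whenever the two harmonic mean depths are comparable, however unequal the individual depths are. They also coincide whenever $N_-v\ge1$.

**Remark 2.** Take $v=4$. Since adding empty taxa cannot decrease $\varepsilon^*$, the theorems show that $\varepsilon^*\to0$ over the whole model if and only if $d=o(n^{3/2})$.

**Remark 3.** A common correction for overdispersion treats the data as about $n/v$ independent reads. The rate of Chan et al. (2014) would then be
$$\sqrt{v/n}\,\{d^{1/4}+d^{1/2}(v/n)^{1/4}\}.$$
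Theorem 3 shows that this is unattainable in general. For $d=n^{3/2}$, $v=n^{-1/2}$ and $N_-\ge1/v$, the correction predicts $n^{-3/8}$, whereas $\varepsilon^*=n^{-1/8+o(1)}$.

**Remark 4.** By Lemma 1, the sample mean of the $D_i$ estimates $\Delta$ with expected $\ell_1$ error at most $(dv/n)^{1/2}$. If $1/d\le nv\le1$ and this quantity is at most $\min(1,N_-v)$, then $r(N_-)$ has the same order. In this range, testing is no easier than estimation, apart from logarithmic factors.

The construction behind Theorem 3 can be described informally. Each taxon changes through rare jumps, with sizes taken from a geometric sequence. A drift in the small jumps may be cancelled by larger and rarer ones. A test that discards large jumps is therefore biased, while a test that keeps them is noisy. Lemma 2 in the Appendix controls this conflict over all scales at once.

## 5 Analysis of Count Data on a Taxonomic Tree

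Because $d$ is unrestricted, a whole tree can be tested at once. Each node is one category, and its count is the number of reads assigned to that node and no further.

Subtrees can also be tested separately. Suppose that the PairMN model holds at an internal node conditionally on its read totals. Subjects with a zero total are omitted, and the $p$-value is set to 1 if fewer than four remain. Theorem 1 applies conditionally, so this $p$-value is valid in finite samples. A Bonferroni correction over such nodes then controls the familywise error rate without any independence between subtrees.

## 6 Discussion

Equality of paired mean compositions can be tested with a guaranteed level under the PairMN assumptions alone. A single test attains the minimax rate, up to a power of $\log d$, without being told the amount of overdispersion or the strength of pairing.

Some questions remain open. For $1/d<nv<d^{2/3}$ the exact logarithmic factor is not determined, and the exponent 24 has not been optimized. The bounds can also differ when $N_+/N_-$ is large and $N_-v$ is small. The constants in (2) have not been tuned or studied numerically. Finally, Proposition 1 is an existence result, since its cutoff is defined by a supremum over the null hypothesis.

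## Appendix – Proofs

### Proof of Lemma 1

For part 1, average $f^\top\Gamma f$ over uniformly random sign vectors $f$.

For part 2, write
$$\operatorname{Var}D_{ij}=\operatorname{Var}(P_{i1j}-P_{i2j})+\sum_{t=1}^2\frac{\mathbb E\{P_{itj}(1-P_{itj})\}}{N_{it}}.\tag{3}$$
The three moments on the right do not depend on $i$. For $0\le y'\le y\le1$,
$$y(1-y)+y'(1-y')-(y-y')(1-y+y')=2y'(1-y)\ge0.$$
With $U=P_{i1j}-P_{i2j}$, it follows that
$$N_+\Gamma_{jj}\ge\operatorname{Var}U+\mathbb E|U|-\mathbb EU^2\ge|\Delta_j|(1-|\Delta_j|).$$
Summing over $j$ and using part 1 proves part 2.

For part 3, put $A=n\Gamma$. By (3) and the ordering of the subjects,
$$\operatorname{Var}D_{ij}\le\operatorname{Var}D_{kj}+\operatorname{Var}D_{m+k,j}\qquad(i>2m,\ k\le m).$$
Also $4\mathbb EV_j=\sum_{i\le2m}\operatorname{Var}D_{ij}$. Averaging over $k$ and using $n\le7m$ gives
$$A_{jj}\le4(n/m-1)\mathbb EV_j\le24\,\mathbb EV_j.$$
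Write $V_j=\sum_k\zeta_k$, with independent summands in $[0,1]$. With the convention $0/0=0$,
$$\mathbb EV_j\;\mathbb E\frac1{1+V_j}\le\sum_k\mathbb E\frac{\zeta_k}{1+V_j-\zeta_k}\le\mathbb E\sum_k\frac{\zeta_k}{V_j}\le1.$$
Thus $\mathbb E(WAW)/24$ is positive semidefinite with diagonal entries at most 1. Raise its diagonal to obtain a correlation matrix $G$.

The last step is the argument of Nesterov (1998). If $f$ is the sign vector of a $N(0,G)$ variable, then $\mathbb Eff^\top=(2/\pi)\arcsin G$ entrywise. The power series of $\arcsin$ and the Schur product theorem give $\mathbb Eff^\top\succeq(2/\pi)G$. Hence
$$\mathbb E\operatorname{tr}(AWAW)\le24\operatorname{tr}(AG)\le12\pi\,\mathbb Ef^\top Af\le12\pi nv.\qquad\square$$

### Proof of Theorem 1

Condition on the first $3m$ subjects and fix one of the two contrasts. If $f=0$, then (2) fails. Otherwise the variables $y_i=f^\top D_i/(2\|f\|_\infty)$, $3m<i\le4m$, are independent, have mean zero and lie in $[-1,1]$.

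Put $\sigma^2=\sum\mathbb Ey_i^2$. Bernstein's inequality gives
$$\mathbb P\Big(\sum y_i>\sigma\sqrt{2x}+x/3\Big)\le e^{-x}.$$
For $t\ge0$, the inequalities $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and $y_i^4\le y_i^2$ give $\mathbb E\exp\{t(\sigma^2-\sum y_i^2)\}\le\exp(t^2\sigma^2/2)$. Therefore
$$\mathbb P\Big(\sum y_i^2<\sigma^2-\sigma\sqrt{2x}\Big)\le e^{-x}.$$
Outside these two events, $\sigma\le(\sum y_i^2)^{1/2}+\sqrt{2x}$, and so
$$\sum y_i\le\Big(2x\sum y_i^2\Big)^{1/2}+7x/3.$$
Multiplying by $2\|f\|_\infty$ shows that (2) fails. A union bound over the two contrasts gives level $4e^{-x}=\alpha$. $\square$

### Proof of Theorem 2

The constants $C_1,C_2,\dots$ below depend only on $\alpha$ and $\beta$. Put $A=n\Gamma$, $\theta=m\Delta$ and $\varepsilon=\|\Delta\|_1$. Then $\mathbb ES=\theta$, $\operatorname{Var}S\preceq A$, and $S$ is independent of $W$.

Given $f$, the left side of (2) has mean $f^\top\theta$ and variance at most $f^\top Af$. The sum of squares in (2) has mean at most $f^\top Af+(f^\top\theta)^2/m$. By the Chebyshev and Markov inequalities, for large enough $n_0$ and $C_1$, inequality (2) holds with conditional probability at least $1-\beta/2$ whenever
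$$f^\top\theta>C_1\{(f^\top Af)^{1/2}+\|f\|_\infty\}.\tag{4}$$
It remains to show that one contrast satisfies (4) with probability at least $1-\beta/2$. Take $C>2$, so that the case $r(N_+)=1$ is vacuous.

For $f=\operatorname{sign}(S)$, the right side of (4) is at most $C_1(\sqrt{nv}+1)$. A wrong or zero sign in coordinate $j$ requires $|S_j/m-\Delta_j|\ge|\Delta_j|$, so
$$f^\top\Delta\ge\varepsilon-2\sum_j\min\{|\Delta_j|,|S_j/m-\Delta_j|\},\qquad \mathbb E|S_j/m-\Delta_j|\le7\sqrt{\Gamma_{jj}/n}.\tag{5}$$

*Case 1: $r(N_+)=N_+v$.* Since $\varepsilon>2N_+v$, Lemma 1 shows that some $|\Delta_j|$ exceeds $1/2$. In particular $\varepsilon>1/2$. At most two coordinates have this property. By (5) and Lemma 1, with probability at least $1-\beta/2$,
$$f^\top\Delta\ge\varepsilon-4N_+v-C_2\sqrt{v/n}.$$
As $N_+v\le\varepsilon/C$ and $v\le4$, inequality (4) follows for large $C$ and $n_0$.

*Case 2: $r(N_+)=1/n+s$ and $nv\le1$.* By (5) and $\operatorname{tr}\Gamma\le v$, with probability at least $1-\beta/2$ we have $f^\top\Delta\ge\varepsilon-C_3\sqrt{dv/n}$. Since $\sqrt{dv/n}\le2^{1/4}s$, inequality (4) follows for large $C$.

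*Case 3: $r(N_+)=1/n+s$ and $nv>1$.* Now take $f=WS$. Put $T=\theta^\top W\theta$ and $H=\|W^{1/2}AW^{1/2}\|_F$. Then $\theta^\top WAW\theta\le TH$, and $\mathbb EH^2\le12\pi nv$ by Lemma 1. With $Z=S-\theta$,
$$f^\top\theta=T+\theta^\top WZ,\qquad \mathbb E\{(\theta^\top WZ)^2\mid W\}\le TH,$$
$$(f^\top Af)^{1/2}\le\sqrt{TH}+(Z^\top WAWZ)^{1/2},\qquad \mathbb E(Z^\top WAWZ\mid W)\le H^2,$$
$$\|f\|_\infty\le\sqrt T+\|Z\|_2,\qquad\mathbb E\|Z\|_2^2\le nv.$$
The last line uses $W\preceq I$. Two applications of the Cauchy–Schwarz inequality give
$$T\ge\frac{m^2\varepsilon^2}{\sum_j(1+V_j)^{1/2}}\ge\frac{m^2\varepsilon^2}{\{d(d+\sum_jV_j)\}^{1/2}}.$$
Here $\mathbb E\sum_jV_j\le nv$. Moreover, $nv>1$ implies $n^2s^2\ge\{nv\,d(d+nv)/2\}^{1/2}$.

Markov's inequality now shows that, with probability at least $1-\beta/2$, both $T\ge C^2\sqrt{nv}/C_4$ and
$$|f^\top\theta-T|+(f^\top Af)^{1/2}+\|f\|_\infty\le C_5\{(T\sqrt{nv})^{1/2}+\sqrt{nv}\}.$$
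For large $C$ the right side is an arbitrarily small multiple of $T$, which proves (4). $\square$

### Proof of Proposition 1

Let $\gamma=(\alpha-\alpha')/2$. Let $\mathcal R(\kappa)$ be the event that the level $\alpha'$ $F$-test rejects and $\ell(n\widehat\Sigma)\ge\kappa$. This event is taken to be empty if $F$ is undefined. Let $\kappa_n$ be the smallest $\kappa\in\{1,1/2,\dots,1/n\}$ with $\sup_{H_0}\mathbb P\{\mathcal R(\kappa)\}\le\alpha'+\gamma$, and put $\kappa_n=\infty$ if there is none.

Reject when $\mathcal R(\kappa_n)$ occurs or the test of Section 3 rejects at level $\gamma$. The conclusions of Theorems 1 and 2 are then immediate.

Now fix $d$, and let the depths be bounded and at least 2. Put $a_t=n^{-1}\sum_iN_{it}$ and $M_t=\operatorname{diag}(\pi_t)-\pi_t\pi_t^\top$. In the notation of Lemma 1 of Shi and Li, $N_{ct}=a_t+o(1)$. Along any sequence of PairMN distributions, Chebyshev's inequality for averages of bounded independent terms gives $\hat\pi_t=\pi_t+o_P(1)$ and
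$$\mathbf S_t=M_t+(a_t-1)\Sigma_t+o_P(1),\quad \mathbf G_t=M_t-\Sigma_t+o_P(1),\quad\widehat\Sigma_{12}=\Sigma_{12}+o_P(1).$$
These matrices enter $n\widehat\Sigma$ with bounded coefficients, and substitution yields
$$n\widehat\Sigma=n\operatorname{Var}(\hat\pi_1-\hat\pi_2)+o_P(1).\tag{6}$$

Fix $\kappa>0$ and a sequence of null distributions. Consider any subsequence along which the bounded matrices $n\operatorname{Var}(\hat\pi_1-\hat\pi_2)$ converge. If the limit is singular on $\mathbf1^\perp$, then $\mathbb P\{\mathcal R(\kappa)\}\to0$ by (6). Otherwise (6) and the Lindeberg theorem give $(d-1)F\to\chi^2_{d-1}$ in distribution.

Hence $\limsup_n\sup_{H_0}\mathbb P\{\mathcal R(\kappa)\}\le\alpha'$ for every $\kappa$, and so $\kappa_n\to0$. Under the eigenvalue assumption, (6) gives $\mathbb P\{\ell(n\widehat\Sigma)<\kappa_n\}\to0$. $\square$

### Two lemmas for the lower bound

Fix integers $K,L\ge1$, and put $\lambda=4L^2$, $\rho=22\lambda^3$ and $b_k=\rho^k$. Consider vectors $z=(z_{k\sigma})$ indexed by $0\le k\le K$ and $\sigma\in\{+,-\}$. Write $e_{k\sigma}$ for the unit vectors and $z^\circ=e_{0+}$. Define
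$$\mu(z)=\sum_k(z_{k+}-z_{k-}),\qquad q(z)=1+\sum_kb_k(z_{k+}+z_{k-}).$$
These will represent a mean and a variance cost.

Let $\Omega_k$ be the box given by
$$0\le z_{l\sigma}\le b_{l+1}\ \ (l<k),\qquad 0\le z_{k\sigma}\le2b_k,\qquad z_{l\sigma}=0\ \ (l>k),$$
and let $Z_k=\Omega_k\cap\{\mu=0\}$. Both families of convex sets increase with $k$, and $q\le6b_k^2$ on $\Omega_k$.

**Lemma 2.** *There is a numerical constant $C_0\ge1$ with the following property. Let $p$ be a polynomial of total degree at most $L$ such that $-q\le p\le6b_K^2$ on $\Omega_K$ and $p\le q$ on $Z_K$. Then*
$$p(z^\circ)\le R:=C_0(K+1)^2L^8.$$

*Proof.* In this proof $C$ denotes numerical constants. Markov's inequality for polynomials states that $\sup_{[0,1]}|\phi'|\le2L^2\sup_{[0,1]}|\phi|$ when $\phi$ has degree at most $L$. If $\Omega$ is convex and $y,y'\in\Omega$, applying it on the segments from a point of $\Omega$ to $y$ and to $y'$ gives
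$$\sup_\Omega|\partial_{y-y'}p|\le\lambda\sup_\Omega|p|.\tag{7}$$
This holds for all polynomials of degree at most $L$, so it can be iterated.

Put $g_k=b_k^{-2}\sup_{\Omega_k}|p|$ and $g=\max(6,g_0,\dots,g_K)$. The assumptions give $g_K\le6$, and $|p|\le6b_k^2$ on $Z_k$.

*Step 1: first derivatives on $Z_k$.* Fix $z\in Z_k$, and let $\phi(t)=p\{z+t(b_ke_{k\sigma}-z)\}$ on $[0,1]$. Then $\phi(t)-\phi(0)\ge-12b_k^2$, and $|\phi''|\le\lambda^2gb_k^2$ by (7). Taylor's formula at $t=1/(\lambda\sqrt g)$ gives $\phi'(0)\ge-13\lambda\sqrt g\,b_k^2$.

Since $0,z\in Z_k$, applying (7) on $Z_k$ gives $|z^\top\nabla p(z)|\le6\lambda b_k^2$. Therefore $\partial_{k\sigma}p(z)\ge-C\lambda\sqrt g\,b_k$ for both signs $\sigma$. Since $b_k(e_{k+}+e_{k-})\in Z_k$, inequality (7) also gives $|\partial_{k+}p(z)+\partial_{k-}p(z)|\le6\lambda b_k$. Together these bounds yield
$$\sup_{Z_k}|\partial_{k\sigma}p|\le C\lambda\sqrt g\,b_k.\tag{8}$$

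*Step 2: second derivatives on $Z_k$.* Let $h_k=\max_{\sigma,\tau}\sup_{Z_k}|\partial_{k\sigma}\partial_{k\tau}p|$. Applying (7) on $\Omega_K$ gives $h_K\le6\lambda^2$.

For $k<K$, put $t_\sigma=e_{k\sigma}-e_{k+1,\sigma}$. The vector $b_{k+1}t_\sigma$ is the difference of the points
$$b_{k+1}(e_{k\sigma}+e_{k+1,-\sigma})\quad\text{and}\quad b_{k+1}(e_{k+1,\sigma}+e_{k+1,-\sigma}),$$
both of which lie in $Z_{k+1}$. Furthermore,
$$\partial_{k\sigma}\partial_{k\tau}=\partial_{k+1,\sigma}\partial_{k+1,\tau}+\partial_{t_\sigma}\partial_{k+1,\tau}+\partial_{t_\tau}\partial_{k+1,\sigma}+\partial_{t_\sigma}\partial_{t_\tau}.$$
Apply (7) on $Z_{k+1}\supset Z_k$ to the last three terms, using (8) for the mixed ones. This gives $h_k\le h_{k+1}+C\lambda^2\sqrt g$. The coefficient of $h_{k+1}$ is exactly 1, so
$$h_k\le C(K+1)\lambda^2\sqrt g.\tag{9}$$

*Step 3: values on $\Omega_k$.* Let $k<K$ and $z\in\Omega_k$. The levels below $k$ contribute at most $\sum_{l<k}b_{l+1}\le2b_k$ in absolute value to $\mu(z)$. Changing only the two level-$k$ coordinates therefore gives a point $z'\in Z_k$ with $\|z-z'\|_1\le4b_k$.

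By (7) on the larger box $\Omega_{k+1}$, all third derivatives of $p$ in these two coordinates are bounded by $\lambda^3g/b_{k+1}$. A Taylor expansion at $z'$, with (8) and (9), gives
$$g_k\le C(K+1)\lambda^2\sqrt g+11\lambda^3g/\rho=C(K+1)\lambda^2\sqrt g+g/2.$$
Either $g=6$ or $g=g_k$ for some $k<K$. In both cases $g\le C(K+1)^2\lambda^4$. Finally, $z^\circ\in\Omega_0$, so $p(z^\circ)\le g$. $\square$

Write $|\nu|$ for the total variation mass of a measure $\nu$.

**Lemma 3.** *There are finitely supported nonnegative measures $\Lambda$ on $Z_K$ and $\Pi,\Xi$ on $\Omega_K$ such that $\delta_{z^\circ}+\Pi-\Lambda-\Xi$ integrates every polynomial of degree at most $L$ to zero, and*
$$\int q\,d\Lambda+\int q\,d\Pi+6b_K^2|\Xi|\le R.$$

*Proof.* Regard measures as linear functionals on the finite-dimensional space of these polynomials. Let $\mathcal C$ be the convex hull of
$$\{\delta_z/q(z):z\in Z_K\}\ \cup\ \{-\delta_z/q(z):z\in\Omega_K\}\ \cup\ \{\delta_z/(6b_K^2):z\in\Omega_K\}.$$
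It is compact and contains the zero functional. If $\delta_{z^\circ}/R\notin\mathcal C$, strict separation gives a polynomial $p$ with $p(z^\circ)>R$ on which every element of $\mathcal C$ is at most 1. This contradicts Lemma 2. Hence $\delta_{z^\circ}/R$ is a finite convex combination of the listed functionals, which is the assertion. $\square$

### Proof of Theorem 3

**Part A: the term $1/n$.** This is a contamination argument of the type used by Bahadur and Savage (1956). Let $e_j$ denote the vertices of the simplex, and put $\eta=\min(N_-v,1/n)/4$.

Under the alternative, let $P_{i1}=(1-\eta)e_2+\eta e_1$ and $P_{i2}=e_2$. Then $\|\Delta\|_1=2\eta$, and $f^\top\Gamma f\le4\eta/N_-\le v$ for $\|f\|_\infty\le1$. Replacing this pair by $(e_2,e_1)$ with probability $\eta/(1+\eta)$ produces a null distribution. The two laws of the data are within total variation distance $n\eta\le1/4<1-\alpha-\beta$. Hence
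$$\varepsilon^*\ge\tfrac12\min(N_-v,1/n).\tag{10}$$
If $nv\le1/d$, then $s\le2/n$, and the theorem follows.

**Part B: $nv\ge d^{2/3}$.** We use Theorem 1 of Chan et al. (2014). For distributions $p,p'$ on $d$ points and $\epsilon$ below a numerical constant, distinguishing $p=p'$ from $\|p-p'\|_1\ge\epsilon$ with error probabilities at most $1/3$ requires at least a constant multiple of $\max(d^{2/3}\epsilon^{-4/3},d^{1/2}\epsilon^{-2})$ samples.

With probability $v/4$, let $(P_{i1},P_{i2})=(e_j,e_{j'})$ for independent $j\sim p$ and $j'\sim p'$. Otherwise let the pair be $(e_1,e_1)$. This distribution lies in $\mathcal P(v)$ for all depths, and $\Delta=v(p-p')/4$.

By Markov's inequality, $\lceil3nv\rceil\le4nv$ samples from each of $p$ and $p'$ suffice to generate all the data, except with probability at most $1/12$. Thus $\varepsilon^*<v\epsilon/4$ would give a test of $p=p'$ that uses at most $4nv$ samples from each and has errors at most $1/3$. This is impossible for
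$$\epsilon=c_1\{d^{1/2}(nv)^{-3/4}+d^{1/4}(nv)^{-1/2}\}\le2c_1$$
when $c_1$ is small. Hence $\varepsilon^*\ge c_1s/4$. Since $s\ge1/n$ in this range, the theorem follows.

**Part C: $1/d<nv<d^{2/3}$.** Here $s\le2d/n$, so (10) suffices when $d$ is bounded. Assume from now on that $d$ exceeds a large numerical constant.

Put $a=\max(1,nv)$ and $L=\lceil\log d\rceil$. Let $K$ be the least integer with $b_K\ge d^{1/2}a^{-1/4}$. Then
$$1\le K\le L,\qquad d^{1/3}\le b_K\le\rho\,d^{1/2}a^{-1/4},\qquad L!\ge50b_K^4.$$
The last inequality holds because $L!$ grows faster than any power of $d$. Define
$$B=4(K+1)\rho,\qquad\eta=\frac1{(4L+1)B\rho},\qquad w=\frac1{4R},\qquad\kappa=\frac d{b_K^4}\le\frac12,$$
$$\varepsilon_0=\min\{1,\ N_-v,\ (dv/n)^{1/2}a^{-1/4}\},\qquad u=\eta n\varepsilon_0/d.$$
Note that $w\eta\ge cL^{-24}$, and that $\eta$ and $\eta^2B$ tend to zero as $d\to\infty$.

*Step 1: the change in one taxon.* For $z\in\Omega_K$, let $G_z$ be the law of a variable $\xi$ that equals $\sigma uBb_k$ with probability $z_{k\sigma}/(nBb_k)$, and is zero otherwise. Then $G_z(\xi\ne0)\le1/(2n)$, and
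$$\mathbb E\xi=\frac{u\mu(z)}n,\quad\mathbb E|\xi|=\frac{u\|z\|_1}n,\quad\mathbb E\xi^2\le\frac{u^2Bq(z)}n,\quad|\xi|\le\frac1{4L+1}.\tag{11}$$
The last bound follows from $uBb_K\le\eta B\rho\,(nv/a)^{1/2}$.

Let $z^*\in Z_K$ be the corner of $\Omega_K$ at which all coordinates are maximal. With the measures of Lemma 3, define the priors
$$\nu_0=w\Lambda+\kappa\delta_{z^*}+\omega_0\delta_0,\qquad\nu_1=w(\delta_{z^\circ}+\Pi)+\kappa\delta_{z^*}+\omega_1\delta_0.$$
The weights $\omega_0,\omega_1$ make the total masses equal to 1. They are nonnegative because $w(1+R)\le1/2$. The prior $\nu_0$ is supported on $\{\mu=0\}$.

Lemma 3 applied to constants gives $1+|\Pi|=|\Lambda|+|\Xi|$. Hence $\nu_1-\nu_0=\nu'+\nu''$, where
$$\nu'=w(\delta_{z^\circ}+\Pi-\Lambda-\Xi),\qquad\nu''=w(\Xi-|\Xi|\delta_0).$$
These measures satisfy $|\nu'|\le1$ and $|\nu''|\le1/(12b_K^2)$.

*Step 2: the two mixtures are close.* For a signed measure $\nu$, put
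$$Q_\nu=\int G_z^{\otimes n}\,d\nu(z),\qquad\|\nu\|_*^2=\sum_y\frac{Q_\nu(y)^2}{G_{z^*}^{\otimes n}(y)}.$$
Expanding the square gives $\|\nu\|_*^2=\iint\{1+\psi(z,z')\}^n\,d\nu(z)\,d\nu(z')$, where
$$\psi(z,z')=\sum_\xi\frac{\{G_z(\xi)-G_{z^*}(\xi)\}\{G_{z'}(\xi)-G_{z^*}(\xi)\}}{G_{z^*}(\xi)}.$$
Since $G_z\le G_{z^*}$ at every nonzero atom, $|\psi|\le1/(2n)+1/(2n^2)\le1/n$.

The function $\psi$ is affine in $z$, so $\nu'$ annihilates $\psi^k$ for $k\le L$. The binomial expansion gives
$$\|\nu'\|_*^2\le\sum_{k>L}\frac1{k!}\le\frac1{L!},\qquad\|\nu''\|_*^2\le\frac e{144b_K^4}.$$
Because $Q_{\nu_0}\ge\kappa G_{z^*}^{\otimes n}$,
$$\chi^2(Q_{\nu_1}\|Q_{\nu_0})\le\frac2\kappa\left(\frac1{L!}+\frac e{144b_K^4}\right)\le\frac2{25d}.$$

For $h\in\{0,1\}$, draw $z_1,\dots,z_{d-1}$ independently from $\nu_h$. Given these, draw $\xi_{ij}\sim G_{z_j}$ independently for $i\le n$ and $j<d$. The columns of this array are independent with law $Q_{\nu_h}$. The total variation distance between the two laws of the array is therefore at most
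$$\tfrac12(e^{2/25}-1)^{1/2}<0.15.\tag{12}$$

*Step 3: typical parameters.* We have $\|z\|_1\le q(z)$, $q(z^*)\le6b_K^2$ and $\|z^*\|_1\le8b_K$. For both priors, therefore,
$$\int q\,d\nu_h\le2+6d/b_K^2\le8\sqrt a,\qquad\int\|z\|_1\,d\nu_h\le1+8d/b_K^3\le9.$$
Call $(z_j)$ typical if $\sum_jq(z_j)\le800d\sqrt a$ and $\sum_j\|z_j\|_1\le900d$. Under $\nu_1$, also require that at least $wd/2$ of the $z_j$ equal $z^\circ$. Since $wd\to\infty$, the Markov and Chebyshev inequalities show that typical parameters have probability at least $0.97$ under each prior.

Fix typical parameters. Let $\xi=(\xi_j)$ be one row of the array, and put $U=\sum_j|\xi_j|$ and $M=\max(1,U)$. By (11),
$$\mathbb EU\le900\eta\varepsilon_0,\qquad\sum_j\mathbb E\xi_j^2\le800\eta^2Bv.\tag{13}$$
In particular $\mathbb EU\le e^{-2}$. Also $\mathbb EU\le d/n$, because each $\xi_j$ is bounded by 1 and is nonzero with probability at most $1/(2n)$. The Chernoff bound for independent summands in $[0,1/(4L+1)]$ gives
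$$\mathbb P(U>1)\le(e\,\mathbb EU)^{4L+1}\le\frac{ed}n\,e^{-4L}\le\frac e{nd^3}.$$
Since $U\le d$ and $nv>1/d$,
$$\tau:=\mathbb EM-1\le\frac e{nd^2}\le\frac{ev}d.\tag{14}$$

*Step 4: embedding in the PairMN model.* Reweight the law of $\xi$ by the density $M/\mathbb EM$. This density is at least $1/(1+\tau)$, so the law of $n$ independent rows changes by at most $n\tau\le e/d^2$ in total variation. Expectations below still refer to the original law.

From each reweighted row, form the latent pair
$$P_{1j}=\max(\xi_j,0)/M,\qquad P_{2j}=\max(-\xi_j,0)/M\qquad(j<d),$$
and assign the remaining mass of each vector to taxon $d$. The reweighting cancels the normalization, so that
$$\Delta_j=\frac{\mathbb E\xi_j}{\mathbb EM}=\frac{u\mu(z_j)}{n\,\mathbb EM}\qquad(j<d).$$
Under $\nu_0$ the null hypothesis therefore holds exactly. Under $\nu_1$, typical parameters give $\|\Delta\|_1\ge w\eta\varepsilon_0/4$.

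To check membership in $\mathcal P(v)$, let $\|f\|_\infty\le1$. Put $Y=\sum_{j<d}(f_j-f_d)\xi_j$ and $y=\mathbb EY$, so that $f^\top(P_1-P_2)=Y/M$ and $|y|\le1$. The reweighted variance of $Y/M$ is at most
$$\mathbb E\frac{(Y-yM)^2}M\le2\operatorname{Var}Y+2\,\mathbb E\frac{(M-1)^2}M\le8\sum_j\mathbb E\xi_j^2+2\tau.$$
Given $P_t$, the variance of $f$ at a single read is at most $4\sum_{j<d}P_{tj}$. The multinomial term in (1) thus contributes at most $4\,\mathbb EU/N_-$. By (13), (14) and $\varepsilon_0\le N_-v$,
$$f^\top\Gamma f\le(6400\eta^2B+2e/d+3600\eta)\,v\le v$$
for large $d$.

*Step 5: conclusion.* The counts are obtained from the array by the same random mapping under both priors. Suppose that a level $\alpha$ test had power at least $1-\beta$ throughout $\mathcal P(v)$ at separation $w\eta\varepsilon_0/4$. Then (12), together with the errors from atypical parameters and reweighting, would give
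$$\tfrac12\le1-\alpha-\beta\le0.15+2(0.03+e/d^2),$$
which is false. Hence $\varepsilon^*\ge cL^{-24}\varepsilon_0$.

Finally, $a\le d$ implies $s\le2(dv/n)^{1/2}a^{-1/4}$, and so $r(N_-)\le\min(N_-v,1/n)+2\varepsilon_0$. Combining this with (10) completes the proof. $\square$
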